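# A Square-Root Barrier and an All-or-Nothing Transition for Random Walk Node Embeddings with Many Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the expected graph of a Stochastic Block Model (SBM), the ErgoVEC objective of Lin, Sussman and Ishwar maps each community to its own point. They left open whether the embedding of a random graph concentrates around this ideal one. We determine how far this can hold for $K$ equal communities, expected degree $D$ and a constant eigengap $\lambda$. Up to logarithmic factors, norm-bounded minimizers concentrate when $K<\sqrt D$. For $\sqrt D<K<D$ they obey an all-or-nothing law in the walk-distance weights $\alpha_v$. The embedding asymptotically spans the community indicators if $\sum_v\alpha_v\lambda^{v-1}>\sqrt2\,\alpha_1$, and is asymptotically orthogonal to them if the inequality is reversed. The second outcome occurs even in the correct dimension, on graphs where spectral embedding succeeds. In the same range of $K$, minimizers without a norm bound fail to concentrate in every dimension.

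## 1 Introduction

Network embeddings are usually analyzed in two stages. One first computes the embedding of a noise-free network, and then shows that sampling noise moves it only slightly. For spectral embeddings, an eigengap is all that the second stage needs.

**Random walk embeddings** [1]–[3] place nodes in $\mathbb R^d$ by minimizing a logistic loss, which contrasts pairs of nodes seen together on random walks with pairs drawn independently. Lin, Sussman and Ishwar [4] passed to infinitely long walks and obtained a deterministic objective, ErgoVEC, in which pairs at walk distance $v$ may carry a weight $\alpha_v$. They completed the first stage for the balanced two-community SBM. They left open both the second stage and the extension to richer block models.

The first stage extends to any number of communities. We show that the second does not, even with a constant eigengap. The logistic loss saturates on pairs inside a community, so the reward for giving a community its own dimension shrinks as $K$ grows. Beyond $K\approx\sqrt D$, the objective is dominated by how well the embedding fits the random edges between communities.

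**Contributions:** We locate the breakdown of concentration at $K=\sqrt D$, up to logarithmic factors. Beyond it, we compute the minimum of the objective over norm-bounded embeddings, with its exact leading constant. This reveals a transition at which the fraction of community variance explained by the embedding jumps from $1$ to $0$. With window size one, the fraction tends to $0$ however strong the communities are. For $\lambda\le1-1/\sqrt2$, it tends to $0$ for every window size and every nonincreasing choice of weights.

**Paper organization:** Section 2 reviews earlier work and defines the objective and the graph model. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

**Notation:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For an $n\times n$ matrix $M$, $\operatorname{av}(M):=n^{-2}\sum_{ij}M_{ij}$, and $M^{\circ2}$ is the entrywise square. Scalar functions act entrywise, and $\sigma(x):=\ln(1+e^{-x})$. An embedding is a matrix $U$ with rows $u_i^\top$ and Gram matrix $X=UU^\top$. "Whp" means with probability tending to one as $n\to\infty$. Constants $c,C>0$ depend only on the parameters declared fixed.

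## 2 Background and related work

### 2.1 Theory of random walk node embeddings

One line of work replaces the logistic loss by a matrix factorization [5] and proves community recovery for the resulting spectral method [6]–[8]. Another studies gradient descent from a small initialization, with a fixed number of communities [9].

Closest to this paper are results on minimizers of the loss itself over bounded sets [10]–[12]. Davison, Morgan and Ward [12] bound the mean squared entrywise error of the Gram matrix by $O_p(\sqrt{\max\{\ln n,d\}/D})$, where we write $D$ for their degree parameter. They note that consistency in this metric persists for $K=o(D)$. In our model, however, the target has mean squared entry of order $(\ln^2K)/K$, so even the zero matrix is consistent in that metric. A bound of their form is smaller than the signal only up to $K\approx D^{1/3}$. Theorem 1 reaches $D^{1/2}$, and Theorem 2 shows that this exponent cannot be improved.

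Known negative results concern other mechanisms. Stolman et al. [13] prove that low-dimensional factorizations representing many small communities are unstable. Taing and Levin [14] study the effect of a misspecified dimension on the adjacency spectral embedding. In our setting the dimension can be exactly right and the ideal embedding is feasible, but the loss prefers a different one.

Our proof borrows several known devices. These are interpolation between discrete and Gaussian disorder [15], [16], color-coding [17], and the Gaussian comparison argument for the top eigenvalue of a Wigner matrix [18]. The constant $\sqrt2$ is also the factor by which one row and column of a Wigner matrix must be scaled to create an outlier. Its square appears as the critical degree ratio in [19].

### 2.2 ErgoVEC with walk-distance weights

Fix a negative sampling rate $k\ge1$ and weights $\alpha_1,\dots,\alpha_w\ge0$ with $\alpha_1>0$ and $\sum_v\alpha_v=1$. The usual window of size $w$ is $\alpha_v=1/w$. Let $W$ be the transition matrix of the simple random walk on a graph, and let $\pi$ be its normalized degree vector. The ergodic limits of the positive and negative pair counts are [4, Theorem 2]
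$$N^+=\operatorname{diag}(\pi)\sum_v\alpha_vW^v,\qquad N^-=k\,\pi\pi^\top .$$

**Definition 1 (ErgoVEC with norm bound $B$).** For $B\in(0,\infty]$, minimize
$$f(U):=\langle N^+,\sigma(X)\rangle+\langle N^-,\sigma(-X)\rangle$$
over $\mathcal U(d,B):=\{U\in\mathbb R^{n\times d}:\max_i\|u_i\|^2\le B\}$.

The problem in [4] has $B=\infty$. The consistency results [10]–[12] use a finite bound.

### 2.3 Stochastic Block Model

The $n=Km$ nodes form $K\ge2$ communities of size $m$. Edges appear independently, with probability $p$ within a community and $q$ across communities, and $A$ is the adjacency matrix. Put
$$D:=mp+(n-m)q,\qquad \lambda:=m(p-q)/D .$$
The expected degree is $D-p$. For large $K$, $\lambda$ is asymptotically the fraction of edges inside communities. Throughout, $\lambda\in(0,1)$ is fixed and $D/\ln n\to\infty$. Note that $nq=(1-\lambda)D$ and $m\ge\lambda D$.

Let $P$ be the orthogonal projection onto vectors that are constant on communities, and let $J:=\mathbf 1\mathbf 1^\top/n$. The weights enter through
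$$\theta:=\sum_v\alpha_v\lambda^v,\qquad \gamma:=\frac1{\alpha_1}\sum_v\alpha_v\lambda^{v-1}\ \ge1 .$$
We split a matrix as $M=M^{\rm in}+M^{\rm out}$, according to whether the two indices lie in the same community.

## 3 Analytical framework and results

We use a measure of quality that is unchanged by rescaling the embedding, or by any other invertible linear map.

**Definition 2 (Explained community variance).** If $\Pi_U$ is the orthogonal projection onto the column space of $U$, then
$$R^2(U):=\frac{\operatorname{tr}(\Pi_U(P-J))}{K-1}\in[0,1].$$

This is the $R^2$ of the least-squares regression of the centered community indicators on the embedding. For the top $K$ eigenvectors of $A$, the Davis–Kahan theorem and (4) below give $R^2\ge1-C\ln n/D$ whp, for every $K$.

### 3.1 Embeddings of expected SBM graphs

**Proposition 1 (Ideal embedding).** *For the expected graph and large $D$, the unique minimizer of the objective over positive semidefinite Gram matrices is*
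$$X^*=\frac{n\nu}{K-1}(P-J),\qquad\text{where }c\ln K\le\nu\le\ln(3K).$$

The communities thus sit at the vertices of a regular simplex of squared radius $\nu$. On the expected graph, $R^2=1$ whenever $d\ge K-1$ and $B\ge\ln(3K)$. The case $K=2$ with the usual window is [4, Theorem 3], and the simplex form appears in [12]. We include the short proof because we need its optimality certificate.

### 3.2 Few communities

**Theorem 1 (Concentration below $\sqrt D$).** *Let $d\ge K-1$ and $\ln(3K)\le B<\infty$. Whp, every minimizer of $f$ over $\mathcal U(d,B)$ satisfies*
$$1-R^2(U)\le\frac{\|X-X^*\|_F^2}{\|X^*\|_F^2}\le C\,\frac{B^2}{\ln^2K}\cdot\frac{dK\ln n}{D}.$$

For $d=O(K)$ and $B=O(\ln K)$, the error vanishes as soon as $K=o(\sqrt{D/\ln n})$.

### 3.3 Many communities

**Theorem 2 (All or nothing above $\sqrt D$).** *Fix $C_0\ge1$ and suppose that*
$$K\ge\sqrt D\,\ln^2n,\qquad d\le C_0K,\qquad \frac{K\ln^2n}{\sqrt D}\le B\le\frac{\sqrt K}{\ln^8n}.\tag{1}$$
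*Let $U$ be any minimizer of $f$ over $\mathcal U(d,B)$. The following hold in probability.*

1. *If $\gamma<\sqrt2$, then $R^2(U)\to0$.*
2. *If $\gamma>\sqrt2$ and $d\ge K-1$, then $R^2(U)\to1$.*
3. *If $d\ge K-1$, then with $f_0:=\big(k+\sum_{ij}(N^+)^{\rm out}_{ij}\big)\ln2$,*
$$f(U)=f_0-\frac{2\alpha_1^2(1-\lambda)}{(k+1-\theta)D}\Big[d+\Big(\frac{\gamma^2}2-1\Big)_+K\Big]+o\Big(\frac KD\Big).$$

The interval for $B$ is nonempty exactly when $K\le D/\ln^{20}n$. Every $B$ in it is far larger than the squared radius $\nu$ of the ideal embedding.

For example, let $D$ be a power of $n$, and take $K=D^{\chi}$, $d=K-1$ and $B=(1+K/\sqrt D)\ln^2n$. The two theorems give the following limits of $R^2$.

| | $\gamma<\sqrt2$ | $\gamma>\sqrt2$ |
|---|:-:|:-:|
| $0<\chi<1/2$ | 1 | 1 |
| $1/2<\chi<1$ | **0** | 1 |

When $p$ is constant, the barrier lies at $K\approx n^{1/3}$.

The proof is in Appendix A.4. Informally, $o(K)$ dimensions suffice to saturate the loss on within-community pairs, and each remaining dimension can be used in one of two ways.

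- It can follow a top eigenvector of the cross-community noise. This lowers the objective by an amount $\mu$ of order $1/D$.
- It can hold a large community indicator, plus a small correction that records each node's number of neighbors in that community. Longer walks amplify these counts by the factor $\gamma$, and the gain is $\mu\gamma^2/2$.

The main work is to show that nothing else does better. A quadratic approximation of the loss cannot show this, because the second option has large inner products, on which the loss is linear. We instead pass to a Gaussian problem and construct a dual certificate for it.

For the usual window, $\gamma=1+\lambda+\dots+\lambda^{w-1}$. For any nonincreasing weights, $\gamma<1/(1-\lambda)$. This gives the following consequences.

**Corollary 1 (Choice of weights).** *Assume (1) and $d\ge K-1$.*

1. *If $w=1$, then $R^2\to0$ for every $\lambda\in(0,1)$.*
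2. *If $\lambda\le1-1/\sqrt2$, then $R^2\to0$ for every $w$ and all nonincreasing weights.*
3. *For every $\lambda$, weights with $\alpha_2/\alpha_1>(\sqrt2-1)/\lambda$ give $R^2\to1$.*

The decreasing "soft cutoff" weights suggested in [4] therefore do not prevent the failure, while discounting the first step does. The last result concerns ErgoVEC without a norm bound. Taking $d=n$, it also covers the positive semidefinite relaxation.

**Corollary 2 (No concentration in any dimension).** *Let $B=\infty$ and $\sqrt D\ln^2n\le K\le D/\ln^{20}n$. Whp the following hold for every minimizer $U$.*

1. *For any $d$ and any $U^*$ with $U^*U^{*\top}=X^*$, after padding with zero columns,*
$$\|U-U^*\|_F^2\ge\tfrac12\|U^*\|_F^2 .$$
*If $d\ge K/2$, then moreover $\|X\|_*\ge cnK/\sqrt{D\ln n}$, whereas $\|X^*\|_*\le n\ln(3K)$.*
2. *If $\gamma<\sqrt2$ and $d\le C_0K$, then either $R^2(U)=o(1)$ or some node has $\|u_i\|^2>\sqrt K/\ln^8n$.*

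## 4 Concluding remarks

The expected graph predicts the ErgoVEC embedding up to about $\sqrt D$ communities. Beyond that point, whether the embedding still spans the communities is decided by a competition between two ways of fitting noise. This gives the walk-distance weights a role that cannot be seen on the expected graph.

The results have three limits. First, the all-or-nothing law is proved under a norm bound, and without one we prove only Corollary 2. Second, $R^2\to0$ means that within-community scatter dominates in all but $o(K)$ directions. It does not rule out recovering labels from the remaining directions. Third, we study global minimizers rather than the output of stochastic gradient descent. The critical case $\gamma=\sqrt2$ and the exact logarithmic factor in the barrier also remain open.

## Appendix A

### A.1 Preliminaries

Besides the Bernstein, Efron–Stein and Hoffman–Wielandt inequalities, we use the following published results.

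- **(T1) Sudakov–Fernique** [20, Theorem 2.2.3]. If Gaussian vectors $G,G'$ have equal means and $\operatorname{Var}(G_i-G_j)\le\operatorname{Var}(G'_i-G'_j)$ for all $i,j$, then $\mathbb E\max_iG_i\le\mathbb E\max_iG_i'$.
- **(T2) Araki–Yamagami** [21]. For matrices of equal size, $\|(TT^\top)^{1/2}-(T'T'^\top)^{1/2}\|_F\le\sqrt2\,\|T-T'\|_F$.
- **(T3) Johnson–Lindenstrauss** [22]. The projection of a unit vector onto a uniformly random $r$-dimensional subspace of $\mathbb R^{r'}$ has squared length above $2r/r'$ with probability at most $e^{-cr}$. For $0<x\le1$, any $n$ vectors in the unit ball can be mapped to dimension at most $Cx^{-2}\ln n$ with all inner products and squared norms preserved to within $x$.
- **(T4)** [18]. An $r\times r'$ standard Gaussian matrix has norm above $\sqrt r+\sqrt{r'}+x$ with probability at most $e^{-x^2/2}$.
- **(T5)** [23]. Let $q\le1/2$ and $nq\to\infty$. The spectral distribution of the centered adjacency matrix of $G(n,q)$, divided by $\sqrt{nq(1-q)}$, converges in probability to the semicircle law on $[-2,2]$.

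The map $M\mapsto M^{\rm in}$ does not increase the operator or nuclear norm, so $M\mapsto M^{\rm out}$ at most doubles them. Entrywise multiplication by a positive semidefinite matrix with diagonal at most $B$ increases the nuclear norm by a factor of at most $B$.

The even convex function $h(x):=\ln\cosh(x/2)$ satisfies
$$\sigma(x)=\ln2-x/2+h(x),\tag{2}$$
$$c\min\{x^2,|x|\}\le h(x)\le\min\{x^2/8,|x|/2\},\qquad |h'(x)|\le\min\{1/2,|x|\}.\tag{3}$$

Put $L:=\ln n$, $\delta:=\sqrt{L/D}$, $\bar W:=(1-\lambda)J+\lambda P$ and $E:=A/D-\bar W$. Then $\mathbb EA=D\bar W-pI$. Whp,
$$\max_i|\deg(i)/D-1|\le C\delta,\qquad\|E\|\le C\delta,\qquad\|PEP\|\le C\delta^2.\tag{4}$$
The first bound is Bernstein's inequality, and the other two follow from its matrix version [24]. For $A-\mathbb EA$, the summands have norm at most $1$ and the variance parameter is at most $D$. For $P(A-\mathbb EA)P$, these quantities are at most $2/m$ and $2D/m\le2/\lambda$.

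Let $\bar N:=((1-\theta)J+\theta P)/n$. On the event (4) we have $\|W-\bar W\|\le C\delta$, and hence
$$\|N^+-\bar N\|+\|N^--kJ/n\|\le C\delta/n.\tag{5}$$
The coefficients of the expected graph also satisfy (5).

### A.2 Proof of Proposition 1

For the expected graph, $N^-=kJ/n$ and $nN^+=(1-\vartheta)J+\vartheta P-\vartheta'(I-P)$, where
$$\vartheta=\sum_v\alpha_v\Big(\frac{\lambda D-p}{D-p}\Big)^v\to\theta,\qquad \vartheta'=-\sum_v\alpha_v\Big(\frac{-p}{D-p}\Big)^v .$$
For large $D$ we have $\vartheta'\ge0$, because $\alpha_1>0$. The gradient of the objective in $X$ has entries $(N^-_{ij}e^{X_{ij}}-N^+_{ij})/(1+e^{X_{ij}})$. The matrix $X^*$ has entries $\nu$ within communities and $-\nu/(K-1)$ across them. Define
$$g_1(\nu)=\frac{ke^\nu-1-\vartheta(K-1)}{1+e^\nu},\qquad g_2(\nu)=\frac{k-(1-\vartheta)e^{\nu/(K-1)}}{1+e^{\nu/(K-1)}}.$$

The function $g_1$ increases and vanishes at $\nu_-=\ln\frac{1+\vartheta(K-1)}k$. The function $g_2$ decreases and vanishes at $\nu_+=(K-1)\ln\frac k{1-\vartheta}\ge(K-1)\vartheta\ge\nu_-$. So they meet at a unique $\nu\in[\nu_-,\nu_+]$, with a common value $g\ge0$.

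Since $g_1(0)-g_2(0)=-\vartheta K/2$ and $g_1-g_2$ is $CK$-Lipschitz, $\nu\ge c$. Together with $\nu\ge\nu_-$, this gives $\nu\ge c\ln K$. From $g_1(\nu)=g_2(\nu)\le k/2$ we get $e^\nu\le3K$.

With this $\nu$, the gradient at $X^*$ is
$$G^*=\frac gnJ+\frac{\vartheta'}{n(1+e^\nu)}(I-P).$$
It satisfies $G^*\succeq0$ and $G^*X^*=0$. The objective is strictly convex in $X$, so $X^*$ is the unique minimizer. ∎

### A.3 Proof of Theorem 1

Work on the event (4), and let $Y:=X-X^*$, so that $|Y_{ij}|\le2B$. Let $G$ be the gradient of the random objective at $X^*$. The matrix $X^*$ takes one value within communities and one across them, so (5) gives $\|G-G^*\|\le C\delta/n$.

Let $\Delta:=h(X)-h(X^*)-h'(X^*)\circ Y\ge0$. Since $X^*$ is feasible, optimality of $X$ gives $\langle G,Y\rangle+\langle N^++N^-,\Delta\rangle\le0$. Also $\langle G^*,Y\rangle\ge0$. Therefore
$$\langle N^++N^-,\Delta\rangle\le C\delta\|Y\|_*/n .$$

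From $h''(x)\ge e^{-|x|}/4$ and convexity, $\Delta_{ij}\ge c\,e^{-|X^*_{ij}|}\min\{Y_{ij}^2,|Y_{ij}|\}$. Thus $\Delta_{ij}\ge cY_{ij}^2/B$ across communities, and $\Delta_{ij}\ge cY_{ij}^2/(BK)$ within them.

Across communities we use $N^-_{ij}\ge c/n^2$. Within them, $\bar N_{ij}\ge\theta K/n^2$, and (5) together with $\|Y^{\circ2}\|_*\le2B\|Y\|_*$ gives
$$\langle N^+,(Y^{\circ2})^{\rm in}\rangle\ge\theta K\|Y^{\rm in}\|_F^2/n^2-C\delta B\|Y\|_*/n .$$
Combining these bounds, $\|Y\|_F^2/n^2\le CB\delta\|Y\|_*/n$. As $\operatorname{rank}Y\le2d$, it follows that $\|Y\|_F^2/n^2\le CB^2\delta^2d$.

Finally, $\|X^*\|_F^2=n^2\nu^2/(K-1)$, and
$$1-R^2(U)=\frac{\|(I-\Pi_U)X^*\|_F^2}{\|X^*\|_F^2}=\frac{\|(I-\Pi_U)Y\|_F^2}{\|X^*\|_F^2}\le\frac{\|Y\|_F^2}{\|X^*\|_F^2}.\qquad∎$$

### A.4 Proof of Theorem 2

The proof has five steps.

1. A uniform law of large numbers controls the nonlinear part of the loss.
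2. The objective reduces to a linear noise term plus a deterministic cost.
3. Gaussian comparison bounds the objective below.
4. Two explicit embeddings bound it above.
5. The two bounds are compared.

Put
$$\varepsilon:=\frac KD,\qquad \tau:=L^{-5},\qquad a:=k+1-\theta,\qquad s^2:=\frac{nq(1-q)}{D^2},\qquad \mu:=\frac{2\alpha_1^2s^2}a,$$
and let $H(U):=\operatorname{av}h(X)$. By (1), $L^{24}\le K\le D/L^{20}$. Hence $q\le C/K\to0$, $s^2\sim(1-\lambda)/D$ and $\mu K\asymp\varepsilon$. Each of $1/K$, $L/\sqrt D$ and $B\delta^2$ is $o(\varepsilon)$.

We call a quantity *negligible* if whp it is at most $o(1)\,(\varepsilon+H(U))$ in absolute value, simultaneously for all $U$ under consideration.

#### Step 1: A uniform law of large numbers

**Lemma 1.** *Let $1\le v\le w$ and $z\ge1$, and let $M=M^{\rm out}$ be deterministic with $|M_{ij}|\le\rho$. With probability at least $1-e^{-nz}$, either some degree exceeds $2D$ or*
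$$\frac1n\big|\langle(A/D)^v-\bar W^v,M\rangle\big|\le C\sqrt{\frac zD\operatorname{av}(M^{\circ2})}+C\,\frac{z\rho}D .$$

*Proof.* Scale so that $\rho=1$, and fix a coloring of the nodes by $\{0,\dots,v\}$. Let $A_j$ keep the entries of $A$ whose row has color $j-1$ and whose column has color $j$, and let $\bar A_j:=\mathbb EA_j$. The entries of $A_1,\dots,A_v$ are independent. Set
$$Z_j(M):=\frac1{nD^v}\langle A_1\cdots A_j\bar A_{j+1}\cdots\bar A_v,M\rangle .$$

Condition on $A_1,\dots,A_{j-1}$, and suppose that their column sums are at most $2D$. Then $Z_j(M)$ is a linear form in $A_j$ with mean $Z_{j-1}(M)$ and coefficients bounded by $2^v/(nD)$. By Cauchy–Schwarz, its variance is at most $2^vZ_{j-1}(M^{\circ2})/(nD)$. Bernstein's inequality gives
$$|Z_j(M)-Z_{j-1}(M)|\le C\sqrt{zZ_{j-1}(M^{\circ2})/D}+Cz/D .$$
The same bound holds for the increment of $Z_j(M^{\circ2})$, because $M_{ij}^4\le M_{ij}^2$. For large $C$, the total failure probability over all $j$ and all $(v+1)^n$ colorings is at most $e^{-nz}$.

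By induction, $Z_j(M^{\circ2})\le C(Z_0(M^{\circ2})+z/D)$. The cross-community entries of $\bar W^v$ are at most $1/n$, so $Z_0(M^{\circ2})\le\operatorname{av}(M^{\circ2})$. Thus $|Z_v(M)-Z_0(M)|$ obeys the claimed bound for every coloring.

Now average over colorings. A walk on distinct nodes is counted with probability $(v+1)^{-v-1}$, and no other walk is counted. Walks that repeat a node have total weight $O(1/D)$ in both $(A/D)^v/n$ and $\bar W^v/n$. This proves the lemma. ∎

**Lemma 2.** *Let $\psi$ be a deterministic Lipschitz function with $\psi(0)=0$ and $|\psi'(x)|\le\min\{1,|x|/\tau\}$. For each $v\le w$, the quantity $\frac1n\langle(A/D)^v-\bar W^v,\psi(X)^{\rm out}\rangle$ is negligible over $\mathcal U(d,\gamma^2B)$.*

*Proof.* Let $\rho_j:=2^{-j}\gamma^2B$, stopping at the last $j$ with $\rho_j\ge n^{-2}$. There are $O(L)$ scales. Put $X^{(0)}:=0$.

For $j\ge1$, use (T3) to map the rows of $U$ to dimension at most $\min\{d,CB^2L/\rho_j^2\}$, changing inner products by at most $\rho_j/4$. Round the coordinates to multiples of $n^{-4}$. Then soft-threshold the resulting Gram matrix at level $\rho_j/2$ to obtain $X^{(j)}$. Entrywise,
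$$|X^{(j)}-X|\le\rho_j,\qquad|X^{(j)}|\le|X| .$$

The increment $I_j:=(\psi(X^{(j)})-\psi(X^{(j-1)}))^{\rm out}$ belongs to a deterministic family of at most $e^{nz_j/2}$ matrices, where $z_j:=CL\min\{K,B^2L/\rho_j^2\}$. Entrywise, $|I_j|\le3\rho_j\min\{1,|X|/\tau\}$. So (3) gives $\operatorname{av}(I_j^{\circ2})\le C\rho_j^2H(U)/\tau^2$.

By Lemma 1 and a union bound, whp each scale contributes at most
$$C\,\frac{BL}{\tau\sqrt D}\sqrt{H(U)}+C\,\frac{BL^{3/2}\sqrt K}{D}.$$
The sum over scales is at most $C(BL^7/\sqrt K)(\varepsilon+H(U))$, and $BL^7/\sqrt K\le1/L$. The remainder after the last scale is $O(n^{-2})$. ∎

#### Step 2: Reduction of the objective

Let $\tilde U:=(I+(\gamma-1)P)U$ and $\tilde X:=\tilde U\tilde U^\top$. Define
$$\mathcal L(U):=\frac{\alpha_1}{2n}\langle E^{\rm out},\tilde X\rangle,\qquad \mathcal H(U):=a\operatorname{av}\big(h(X)^{\rm out}\big)+k\operatorname{av}\big(h(X)^{\rm in}\big),$$
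$$\mathcal M(U):=\frac{k-1+\theta}2\operatorname{av}(X)+\frac{1-\theta}2\operatorname{av}(X^{\rm in}).$$
Note that $\mathcal H\ge H$, and that $\mathcal M\ge0$ because $X\succeq0$.

**Lemma 3.** *Over $\mathcal U(d,B)$, up to a negligible error,*
$$f(U)=f_0+\langle N^+,\sigma(X)^{\rm in}\rangle+\mathcal M(U)+\mathcal H(U)-\mathcal L(U).$$

*Proof.* By (2),
$$f-f_0=\langle N^+,\sigma(X)^{\rm in}\rangle+\langle N^+,(h(X)-X/2)^{\rm out}\rangle+\langle N^-,h(X)+X/2\rangle.\tag{6}$$

Let $\hat N:=\frac1n\sum_v\alpha_v(A/D)^v$. By Lemma 2, $\langle\hat N,h(X)^{\rm out}\rangle$ equals $(1-\theta)\operatorname{av}(h(X)^{\rm out})$ up to a negligible error. By (4), $N^+_{ij}=(1+O(\delta))\hat N_{ij}$ and $N^-_{ij}=(1+O(\delta))k/n^2$. By (3),
$$\delta|x|\le C\,(\delta/\sqrt\varepsilon)\,(\varepsilon+h(x)),\qquad \delta/\sqrt\varepsilon=\sqrt{L/K}\to0.\tag{7}$$
So in the last two terms of (6) we may replace $N^+$ by $\hat N$ and $N^-$ by $kJ/n$, at negligible cost.

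It remains to evaluate $\langle\hat N,X^{\rm out}\rangle$. Expand $(\bar W+E)^v$ for $v\ge2$. By (4), terms with two or more factors $E$ have norm $O(\delta^2)$. So do terms with $\bar W$ on both sides of $E$, since $\bar W=\bar WP=P\bar W$. As $\|X^{\rm out}\|_*\le2nB$, all these terms contribute $O(B\delta^2)=o(\varepsilon)$.

The remaining terms are $\bar W^v$, the matrix
$$E\bar W^{v-1}=\lambda^{v-1}EP+(1-\lambda^{v-1})EJ,$$
and its transpose. The entries of $EJ$ are $O(\delta/n)$, so its contribution is negligible by (7). Also $(EP)^{\rm out}=E^{\rm out}P$. Hence, up to a negligible error,
$$\langle\hat N,X^{\rm out}\rangle=(1-\theta)\operatorname{av}(X^{\rm out})+\frac{\alpha_1}n\big\langle E^{\rm out}+(\gamma-1)(E^{\rm out}P+PE^{\rm out}),X\big\rangle .$$
Adding $(\gamma-1)^2PE^{\rm out}P$ to the first argument costs $O(B\delta^2)$ and turns the last term into $2\mathcal L(U)$. Substituting into (6) finishes the proof. ∎

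#### Step 3: The lower bound

**Lemma 4.** *Let $\xi_e$ be independent centered Bernoulli$(q)$ variables, and let $g_e$ be independent $N(0,q(1-q))$ variables. For $U$ in a finite set $\mathcal N$, let $\Psi(U)$ and $\phi_e(U)$ be real numbers with $|\phi_e(U)|\le1/\beta$. Then*
$$\mathbb E\max_U\Big[\sum_e\xi_e\phi_e-\Psi-30\beta^2q\sum_e|\phi_e|^3\Big]\le\mathbb E\max_U\Big[\sum_eg_e\phi_e-\Psi\Big]+\frac{\ln|\mathcal N|}\beta .$$

*Proof.* Take $\xi$ and $g$ independent, let $x_e=\sqrt t\,\xi_e+\sqrt{1-t}\,g_e$, and define
$$\Phi_t:=\frac1\beta\ln\sum_U\exp\Big(\beta\Big[\sum_ex_e\phi_e-\Psi-30t\beta^2q\sum_e|\phi_e|^3\Big]\Big).$$
Write $\mathsf G[\cdot]$ for the associated Gibbs average and $\partial_e$ for $\partial/\partial x_e$.

Gaussian integration by parts gives $\mathbb E[g_e\partial_e\Phi_t]/\sqrt{1-t}=q(1-q)\,\mathbb E\,\partial_e^2\Phi_t$. Conditionally on all the other variables, the mean value theorem shows that $\mathbb E[\xi_e\partial_e\Phi_t]/\sqrt t$ equals $q(1-q)\partial_e^2\Phi_t$ at a point between the two possible values of $x_e$.

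These two values differ by at most $1$, so the Gibbs probabilities change by a factor of at most $e^2$ between them. Also $|\partial_e^3\Phi_t|\le8\beta^2\,\mathsf G[|\phi_e|^3]$. Therefore
$$\frac d{dt}\mathbb E\Phi_t\le(4e^2-30)\,\beta^2q\sum_e\mathbb E\,\mathsf G[|\phi_e|^3]\le0 .$$
The claim follows, because $\Phi_t$ exceeds the corresponding maximum by an amount in $[0,\beta^{-1}\ln|\mathcal N|]$. ∎

For an embedding $U$, define its between-community and within-community parts and their scatter matrices:
$$V_b:=PU/\sqrt n,\quad V_w:=(I-P)U/\sqrt n,\quad S_b:=V_b^\top V_b,\quad S_w:=V_w^\top V_w .$$
Let $r_1,\dots,r_d\in[0,1]$ be the eigenvalues of $(S_b+S_w)^{-1}S_b$ on the range of $S_b+S_w$, padded with zeros. At most $K$ of them are nonzero, and
$$(K-1)R^2(U)\le\sum_lr_l=\operatorname{tr}(\Pi_UP)\le(K-1)R^2(U)+1.\tag{8}$$
Set
$$\Lambda(U):=\sum_{l=1}^d\frac{1+(\gamma^2-1)r_l}{1+r_l}=d+(\gamma^2-2)\sum_{l=1}^d\frac{r_l}{1+r_l}.\tag{9}$$

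**Lemma 5.** *Let $\mathcal U'\subseteq\mathcal U(d,B)$ be deterministic and fix $\eta\in(0,1/4)$. Whp, every $U\in\mathcal U'$ satisfies*
$$f(U)\ge f_0-\mu\sup_{\mathcal U'}\Lambda-C\eta\varepsilon,$$
*where $C$ does not depend on $\eta$.*

*Proof.* **(a) Passing to Gaussian noise.** Let $\phi$ clip its argument to $[-\tau,\tau]$. For unordered cross-community pairs $e$, let $\xi_e:=A_e-q$, and put
$$\mathcal L_\tau(U):=\frac{\alpha_1}{nD}\sum_e\xi_e\,\phi(\tilde X_e).$$
The matrix $(I+(\gamma-1)P)/\gamma$ is doubly stochastic. Hence $\tilde U\in\mathcal U(d,\gamma^2B)$, and Jensen's inequality with (3) gives $H(\tilde U)\le CH(U)$.

Lemma 2, applied to $\tilde U$ with $v=1$ and $\psi(x)=x-\phi(x)$, shows that $\mathcal L-\mathcal L_\tau$ is negligible. By Lemma 3, whp every $U$ then satisfies
$$f(U)\ge f_0-\big[\mathcal L_\tau(U)-(1-\eta)\mathcal H(U)\big]-o(\varepsilon).$$

Choose an $n^{-3}$-net $\mathcal N\subseteq\mathcal U'$ in the largest row norm, with $\ln|\mathcal N|\le CnKL$. Passing to the net changes the bracket by $o(\varepsilon)$. Let $\mathcal Z$ be the maximum of the bracket over $\mathcal N$. One edge changes $\mathcal Z$ by at most $1/(nD)$, so the Efron–Stein inequality gives $\operatorname{Var}\mathcal Z\le1/(nD)=o(\varepsilon^2)$. It therefore suffices to bound $\mathbb E\mathcal Z$.

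Apply Lemma 4 with $\beta=L^2$ and multiply by $\alpha_1/(nD)$. The entropy term is $O(\varepsilon/L)$. The cubic term is at most $C\beta^2\tau H(U)=CH(U)/L\le\eta\mathcal H(U)$. Thus
$$\mathbb E\mathcal Z\le\mathbb E\max_{\mathcal N}\big[\mathcal L^g_\tau-(1-2\eta)\mathcal H\big]+o(\varepsilon),$$
where $\mathcal L^g_\tau$ has $g_e$ in place of $\xi_e$.

**(b) Gaussian comparison.** Let $\tilde S:=\gamma^2S_b+S_w$ and $T_U:=(\gamma V_b+V_w)\tilde S^{1/2}$. Then $(T_UT_U^\top)^{1/2}=\tilde X/n$. Since $\phi$ is $1$-Lipschitz, (T2) gives
$$\operatorname{Var}\big(\mathcal L^g_\tau(U)-\mathcal L^g_\tau(U')\big)\le\frac{\alpha_1^2s^2}{2n^3}\|\tilde X-\tilde X'\|_F^2\le\frac{\alpha_1^2s^2}n\|T_U-T_{U'}\|_F^2 .$$
By (T1), we may replace $\mathcal L_\tau^g(U)$ by $\alpha_1s\langle\Gamma,T_U\rangle$, where $\Gamma\in\mathbb R^{n\times d}$ has independent $N(0,1/n)$ entries.

Put $\Gamma_0:=(I-P)\Gamma$, and let $\Gamma_{0,\mathcal I}$ consist of its rows in a set $\mathcal I$. By (T4) and a union bound over $\mathcal I$, with probability at least $1-Ce^{-K}$,
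$$\|\Gamma_0\|\le1+o(1),\qquad\|P\Gamma\|\le\frac C{\sqrt m},\qquad n\|\Gamma_{0,\mathcal I}\|^2\le C(K+|\mathcal I|L)\ \text{ for all }\mathcal I.\tag{10}$$
Since $\|T_U\|_*\le\gamma^2B$, the complementary event contributes $o(\varepsilon)$ to the expectation.

We have $\mu\Lambda=O(\varepsilon)$. So it remains to prove that on the event (10), uniformly in $U$,
$$\alpha_1s\langle\Gamma,T_U\rangle\le(1-2\eta)\mathcal H(U)+\frac{\mu\Lambda(U)}{1-2\eta}+o(\varepsilon).\tag{11}$$

**(c) A dual certificate.** Let
$$S_2:=2S_b+S_w,\qquad\zeta:=\sqrt K/D,\qquad\Theta:=(S_2+\zeta I)^{-1}\tilde S^{1/2}.$$
As $\tilde S\preceq\gamma^2S_2$, we have $\|\Theta\|^2\le\gamma^2/\zeta$. Define $Y:=Y'+Y''$, where
$$Y':=\alpha_1sn\,\Gamma_0\Theta^\top(V_b+V_w)^\top,\qquad Y'':=\alpha_1sn\,V_b\Theta\Gamma_0^\top .$$
Using $\Gamma_0^\top V_b=0$ and $V_b^\top V_w=0$,
$$\frac{\langle Y,X\rangle}{n^2}=\alpha_1s\operatorname{tr}(S_2\Theta\Gamma_0^\top V_w)=\alpha_1s\langle\Gamma_0,T_U\rangle-\alpha_1s\zeta\operatorname{tr}(\Theta\Gamma_0^\top V_w).$$
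Since $\|V_w\|_*\le\sqrt{dB}$, the last term has size at most $Cs\sqrt{\zeta KB}\le C\varepsilon(B/\sqrt K)^{1/2}=o(\varepsilon)$. Also $s|\langle P\Gamma,T_U\rangle|\le CsB/\sqrt m=o(\varepsilon)$. Hence
$$\alpha_1s\langle\Gamma,T_U\rangle=n^{-2}\langle Y,X\rangle+o(\varepsilon).\tag{12}$$

The matrices $Y'$ and $Y''$ are orthogonal, so
$$\operatorname{av}(Y^{\circ2})\le\alpha_1^2s^2\|\Gamma_0\|^2\operatorname{tr}(\Theta^\top S_2\Theta)\le\alpha_1^2s^2\Lambda(U)+o(\varepsilon).\tag{13}$$
Here we used $\operatorname{tr}(\Theta^\top S_2\Theta)\le\operatorname{tr}(S_2^{-1}\tilde S)\le\Lambda(U)$, with the inverse taken on the range of $S_b+S_w$.

**(d) Removing large entries.** Every column of $Y'$, and every row of $Y''$, has the form $\sqrt n\,\Gamma_0x$ with $\|x\|^2\le Cs^2B/\zeta\le CL^{-8}$. Let $\mathcal I$ index the entries of such a vector that exceed $1/L$ in absolute value, and let $\omega$ be their sum of squares. Then $|\mathcal I|\le L^2\omega$, and (10) gives $\omega\le CL^{-8}(K+L^3\omega)$. Hence $\omega\le CK/L^8$, and these entries have absolute sum at most $L\omega\le K$.

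Set all these entries of $Y'$ and $Y''$ to zero, and call the resulting sum $\hat Y$. Then $|\hat Y_{ij}|\le2/L$. Both $\operatorname{av}|Y-\hat Y|$ and $\operatorname{av}((Y-\hat Y)^{\circ2})$ are $O(K/n)=O(1/D)$. As $|X_{ij}|\le B$, (12) and the final bound in (13) remain true for $\hat Y$.

The convex conjugate of $h$ is $2y^2+O(y^4)$ near zero. So for fixed $b>0$, all real $x$ and all $|y|\le2/L$,
$$xy\le b\,h(x)+(2+o(1))\,y^2/b .$$
Apply this to $X_{ij}\hat Y_{ij}$, with $b=(1-2\eta)a$ across communities and $b=(1-2\eta)k$ within them. The within-community $y^2$ terms contribute $O(1/K)=o(\varepsilon)$ to the average. With (12) and (13), this proves (11). ∎

#### Step 4: Two constructions

**Lemma 6.** *Fix $\eta\in(0,1)$ and let $d_0:=\lceil\eta K\rceil$. Whp the following hold, with minima taken over $\mathcal U(d,B)$.*

1. *If $d\ge d_0$, then $\min f\le f_0-(1-\eta)\mu(d-d_0)+o(\varepsilon)$.*
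2. *If $d\ge K-1$, then $\min f\le f_0-\mu\gamma^2K/2-(1-\eta)\mu(d-K+1)+o(\varepsilon)$.*

*Proof.* Constants in this proof may depend on $\eta$.

**Neighbor counts.** Let the columns of $Q$ be an orthonormal basis of the range of $P-J$, and put $Q_2:=(I-P)E^{\rm out}Q/s$. We claim that whp
$$\|Q_2\|_F^2=(1+o(1))K,\qquad\|Q_2\|^2\le CL,\qquad\max_i\|(Q_2)_{i\cdot}\|^2\le CKL/n.\tag{14}$$
The second bound follows from (4).

For the others, let $n_{il}\sim\operatorname{Bin}(m,q)$ count the neighbors of node $i$ in another community $l$. Row $i$ of $E^{\rm out}P$ has squared norm $\sum_l(n_{il}-mq)^2/(mD^2)$. Since $mq\ge cL^{20}$, Bernstein's inequality gives $(n_{il}-mq)^2\le CmqL$ for all $i,l$ whp. This proves the third bound.

The mean of $\|E^{\rm out}P\|_F^2$ is $(K-1)s^2$. For fixed $l$ the counts are independent, with fourth central moments $O((mq)^2)$. So the sum over $i$ has relative standard deviation $O(n^{-1/2})$, and the total does too. Finally, $\|E^{\rm out}J\|_F^2+\|PE^{\rm out}P\|_F^2\le C\delta^2+CK\delta^4=o(Ks^2)$. This proves the first bound.

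**Noise coordinates.** Filling the diagonal blocks of $E^{\rm out}/s$ with independent copies of its entries gives the matrix in (T5). The added part has expected squared Frobenius norm at most $m=o(n)$. By the Hoffman–Wielandt inequality, $E^{\rm out}/s$ also obeys the semicircle law.

Hence whp there is a subspace of dimension at least $cn$, orthogonal to the ranges of $P$ and $Q_2$, on which $x^\top E^{\rm out}x\ge(2-\eta)s\|x\|^2$. By (T3), it contains an orthonormal frame with $\lceil C_0K\rceil$ columns and squared row norms at most $CK/n$. Let $Q_1$ consist of $d_1$ of these columns, and put
$$U_1:=\sqrt{4n\alpha_1s/a}\;Q_1 .$$
Then
$$\mathcal L(U_1)\ge(2-\eta)\mu d_1,\qquad\frac a8\operatorname{av}\big((U_1U_1^\top)^{\circ2}\big)=\mu d_1.\tag{15}$$

**The embeddings.** In both parts, $U=[U_0,U_1]$.

- For part 1, take $d_1=d-d_0$. In $U_0$, give every node of community $l$ the $(l\bmod d_0)$-th coordinate vector of $\mathbb R^{d_0}$, scaled to squared length $KL/\sqrt D$.
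- For part 2, take $d_1=d-K+1$ and $U_0:=\sqrt{nb}\,(L^{1/2}Q+L^{-1/2}Q_2)$, where $b:=2\alpha_1\gamma s/a$.

In both cases, the rows of $PU$ have squared norm of order $KL/\sqrt D\ge L^3$, and the rows of $(I-P)U$ have squared norm $O(K/\sqrt D)$. So $U\in\mathcal U(d,B)$. Within-community inner products are at least $cL^3$, and therefore $\langle N^+,\sigma(X)^{\rm in}\rangle=o(\varepsilon)$.

The matrix $X_0:=PXP$ has $\operatorname{av}|X_0|=O(L/\sqrt D)=o(\varepsilon)$. The term $\mathcal M$ depends only on $X_0$, so it is $o(\varepsilon)$. The contribution of $X_0$ to $\mathcal L$ is $O(B\delta^2)=o(\varepsilon)$. By (3),
$$\mathcal H(U)\le\frac a8\operatorname{av}\big((X-X_0)^{\circ2}\big)+o(\varepsilon).\tag{16}$$

In part 1, $X-X_0=U_1U_1^\top$, and the claim follows from (15), (16) and Lemma 3.

In part 2,
$$X-X_0=nb\,\big(QQ_2^\top+Q_2Q^\top+L^{-1}Q_2Q_2^\top\big)+U_1U_1^\top ,$$
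and the four terms are mutually orthogonal. By (14), the first three contribute
$$\alpha_1\gamma bs\|Q_2\|_F^2+O(b\delta K/L)=\mu\gamma^2K+o(\varepsilon)$$
to $\mathcal L$. Their contribution to the right side of (16) is
$$\frac{ab^2}8\big(2\|Q_2\|_F^2+O(K/L)\big)=\mu\gamma^2K/2+o(\varepsilon).$$
The claim again follows from (15) and Lemma 3. ∎

#### Step 5: Conclusion

Fix $r_0\in(0,1)$, and take $\eta$ small in terms of $r_0$ and the fixed parameters. Recall that $\mu K\asymp\varepsilon$.

**Part 1.** Let $\gamma^2<2$. If $d<d_0$, then $R^2\le d/(K-1)<r_0$. Otherwise Lemma 6 gives $\min f\le f_0-\mu d+C\eta\varepsilon$. On $\mathcal U'=\{R^2\ge r_0\}$, (8) and (9) give
$$\Lambda\le d-(2-\gamma^2)(K-1)r_0/2 .$$
By Lemma 5, whp $\mathcal U'$ contains no minimizer.

**Part 2.** Let $\gamma^2>2$. Lemma 6 gives $\min f\le f_0-\mu[d+(\gamma^2-2)K/2]+C\eta\varepsilon$. At most $K$ of the $r_l$ are nonzero, so concavity of $r/(1+r)$ gives
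$$\Lambda\le d+(\gamma^2-2)K\,\frac{\bar r}{1+\bar r},\qquad\bar r:=\frac1K\sum_lr_l .$$
On $\mathcal U'=\{R^2\le1-r_0\}$, (8) gives $\bar r\le1-r_0+1/K$. So $\bar r/(1+\bar r)$ stays below $1/2$ by a fixed amount. By Lemma 5, whp $\mathcal U'$ contains no minimizer.

**Part 3.** On all of $\mathcal U(d,B)$ we have $\Lambda\le d+(\gamma^2/2-1)_+K$. The bounds in Lemmas 5 and 6 therefore agree up to $C\eta\varepsilon$, for every $\eta>0$. Finally, $\mu\sim2\alpha_1^2(1-\lambda)/(aD)$. ∎

### A.5 Proof of Corollary 2

Suppose that $d\ge K/2$. Part 1 of Lemma 6, applied in dimension $\lceil K/2\rceil$ with $B=KL^2/\sqrt D$ and $\eta=1/4$, gives $\min f\le f_0-c\varepsilon$ whp.

For an arbitrary $U$, drop the nonnegative terms involving $\sigma$ and $h$ in (6), and apply (5). This gives
$$f(U)-f_0\ge\mathcal M(U)-C\delta\|X\|_*/n\ge-C\delta\|X\|_*/n .$$
So every minimizer has
$$\|U\|_F^2=\|X\|_*\ge cn\varepsilon/\delta=cnK/\sqrt{DL}\ge cnL^{3/2}.$$
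Since $\|U^*\|_F^2=n\nu=O(nL)$, the distance bound follows from the triangle inequality.

If $d<K/2$, then $\operatorname{rank}U\le(K-1)/2$. The matrix $U^*$ has $K-1$ equal nonzero singular values, so the Eckart–Young theorem gives the same distance bound. This proves part 1.

For part 2, an unconstrained minimizer that lies in $\mathcal U(d,\sqrt K/L^8)$ also minimizes $f$ over that set, and Theorem 2 applies to it. ∎

## References

[1] B. Perozzi, R. Al-Rfou and S. Skiena, "DeepWalk: Online learning of social representations," *KDD*, 2014.

[2] A. Grover and J. Leskovec, "node2vec: Scalable feature learning for networks," *KDD*, 2016.

[3] W. Ding, C. Lin and P. Ishwar, "Node embedding via word embedding for network community discovery," *IEEE Trans. Signal Inf. Process. Netw.*, 2017.

[4] C. Lin, D. Sussman and P. Ishwar, "Ergodic limits, relaxations, and geometric properties of random walk node embeddings," arXiv:2109.04526.

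[5] J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang and J. Tang, "Network embedding as matrix factorization: Unifying DeepWalk, LINE, PTE, and node2vec," *WSDM*, 2018.

[6] Y. Zhang and M. Tang, "Exact recovery of community structures using DeepWalk and node2vec," arXiv:2101.07354.

[7] A. Barot, S. Bhamidi and S. Dhara, "Community detection using low-dimensional network embedding algorithms," arXiv:2111.05267.

[8] S. Kojaku, F. Radicchi, Y.-Y. Ahn and S. Fortunato, "Network community detection via neural embeddings," arXiv:2306.13400.

[9] C. Harker and A. Bhaskara, "Convergence guarantees for the DeepWalk embedding on block models," arXiv:2410.20248.

[10] A. Davison and M. Austern, "Asymptotics of network embeddings learned via subsampling," arXiv:2107.02363.

[11] A. Davison, "Asymptotics of $\ell_2$ regularized network embeddings," arXiv:2201.01689.

[12] A. Davison, S. C. Morgan and O. G. Ward, "Community detection guarantees using embeddings learned by node2vec," arXiv:2310.17712.

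[13] A. Stolman, C. Levy, C. Seshadhri and A. Sharma, "Classic graph structural features outperform factorization-based graph embedding methods on community labeling," arXiv:2201.08481.

[14] R. Taing and K. Levin, "On the effect of misspecifying the embedding dimension in low-rank network models," arXiv:2601.06014.

[15] P. Carmona and Y. Hu, "Universality in Sherrington–Kirkpatrick's spin glass model," *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[16] A. Dembo, A. Montanari and S. Sen, "Extremal cuts of sparse random graphs," *Ann. Probab.*, 2017.

[17] N. Alon, R. Yuster and U. Zwick, "Color-coding," *J. ACM*, 1995.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[19] J. Alt, R. Ducatez and A. Knowles, "Extremal eigenvalues of critical Erdős–Rényi graphs," *Ann. Probab.*, 2021.

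[20] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.

[21] H. Araki and S. Yamagami, "An inequality for Hilbert–Schmidt norm," *Commun. Math. Phys.*, 1981.

[22] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures Algorithms*, 2003.

[23] L. V. Tran, V. H. Vu and K. Wang, "Sparse random graphs: Eigenvalues and eigenvectors," *Random Structures Algorithms*, 2013.

[24] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
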